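# VALIDITY RECOGNITION WITHOUT THE POSTERIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A denoiser trained only on valid solutions can reject invalid ones. Anonymous (2026) proves that a factorized denoiser minimizing population cross-entropy reproduces an invalid sequence of length $L$ with probability at most $(1-1/L)^L<e^{-1}$. That proof first computes the optimal denoiser from the Bayes posterior. We prove the same theorem without computing the optimum. If a denoiser edits fewer than one token on average, slightly raising its odds of editing makes every output other than the input more likely. At an invalid input this helps all training targets at once, so the denoiser was not optimal. The arithmetic–geometric mean inequality then gives the bound. The argument needs no posterior, entropy, or divergence, and it extends to every strictly decreasing loss of the target's probability.

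## 1 INTRODUCTION

Diffusion language models revise many positions of a sequence in each call (Austin et al., 2021; Sahoo et al., 2024). When any correct answer will do, a model should go on revising until its candidate is correct and then stop. Equilibrium Diffusion Language Models (Anonymous, 2026) make this decision using the *stay probability*, the chance that one update returns the candidate unchanged.

Write $\mathcal S$ for the valid solutions of a fixed problem and $p^\star$ for a population-optimal factorized denoiser. The main theorem of that paper states that

$$z\notin\mathcal S\quad\Longrightarrow\quad p^\star(z\mid z)\le(1-1/L)^L<e^{-1}.$$

Its convergence and absorption theorems both rest on this bound.

The original proof, which is the only earlier proof we know, is already short. It forms the posterior over clean sequences and splits each token loss into an entropy and a Kullback–Leibler (KL) divergence. Gibbs' inequality identifies the optimum with the posterior marginals. A computation of the expected Hamming distance and the arithmetic–geometric mean inequality (AM–GM) finish the argument.

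We keep the AM–GM step and replace everything before it with one rescaling of the model's own prediction. The comparison holds for each training target separately, so the weights of the targets never matter. Excluding a forecast by finding a rival that does better on every outcome is an idea of de Finetti (1974), developed by Predd et al. (2009). The rescaling is a standard exponential tilt. Our contribution is their use here:

1. We prove the recognition theorem, with its original assumptions and constant, from one rescaling and AM–GM (Section 3.1, Theorem 1).
2. We recover convergence and absorption, again without a posterior (Section 3.2, Theorems 2–3).
3. We show that recognition uses only the monotonicity of the loss (Section 3.3, Proposition 1).

Theorems 1–3 are due to Anonymous (2026) and keep their original numbers.

## 2 BACKGROUND

We use the setting of Anonymous (2026). As there, every statement concerns one fixed problem, which we drop from the notation.

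**Solutions and corruption.** Candidates lie in $\mathcal X=\mathcal V^L$, where $\mathcal V$ is finite and $L\ge1$. The data distribution $p_{\rm data}$ has support $\mathcal S\subseteq\mathcal X$, and an arbitrary kernel $q(z\mid x)$ corrupts its samples. Call $x$ a *source* of $z$ if the weight $w(x,z)=p_{\rm data}(x)\,q(z\mid x)$ is positive. Every source is valid. The *coverage* assumption says that every input has a source:

$$\bar q(z)=\sum_x w(x,z)>0\qquad\text{for all }z\in\mathcal X.\tag{1}$$

**Denoisers and training.** A factorized denoiser assigns to each input $z$ a product distribution $p(x\mid z)=\prod_i p_i(x_i\mid z)$. Token probabilities may equal zero or one, and predictions at different inputs are chosen freely. The population cross-entropy, summed over positions, is

$$\mathcal L(p)=-\sum_{x,z:\;w(x,z)>0}w(x,z)\log p(x\mid z).\tag{2}$$

Let $p^\star$ be any minimizer. Its loss is finite, because the uniform prediction has finite loss.

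**Updating and stopping.** A sampler produces candidates $Z_0,Z_1,\dots$. *Categorical sampling* is the rule $Z_{k+1}\sim p^\star(\cdot\mid Z_k)$. The accepted set and the stopping time are

$$\mathcal A=\{z:p^\star(z\mid z)>e^{-1}\},\qquad T_{\mathcal A}=\inf\{k\ge0:Z_k\in\mathcal A\}.$$

## 3 RECOGNITION BY RESCALING

We begin with recognition (Section 3.1), pass to generation (Section 3.2), and then examine what the argument saves (Section 3.3). Appendix A contains the proofs.

### 3.1 Recognizing valid solutions

Let $a_i$ be the probability that the model edits position $i$ of an invalid input. Multiply the probability of every edit by $1+h$ and renormalize. Each source requires an edit, so it gains a factor of at least $1+h$, while normalization costs it a factor of $\prod_i(1+ha_i)$. At an optimum the cost must be at least $1+h$. For small $h$, this says that $\sum_i a_i\ge1$, which limits the stay probability $\prod_i(1-a_i)$.

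**Theorem 1 (Validity recognition).** *Assume coverage (1), and let $p^\star$ minimize (2) among factorized denoisers. Then*

$$p^\star(z\mid z)\le(1-1/L)^L<e^{-1}\qquad\text{for all }z\notin\mathcal S.\tag{3}$$

*In particular, $\mathcal A\subseteq\mathcal S$.*

The theorem places no condition on how a candidate was produced. It also permits corruption to turn one valid solution into another.

### 3.2 Convergence and equilibrium

**From recognition to generation.** Since accepted candidates are valid, a sampler needs only a steady chance of proposing one.

**Theorem 2 (Convergence with stopping).** *In the setting of Theorem 1, suppose $\mathcal A\ne\varnothing$. Consider any sampler for which some fixed $\varepsilon>0$ satisfies $\Pr(Z_{k+1}\in\mathcal A\mid Z_0,\dots,Z_k)\ge\varepsilon$ on $\{T_{\mathcal A}>k\}$ for all $k$. From any initial distribution,*

$$\Pr(T_{\mathcal A}>k)\le(1-\varepsilon)^k\le e^{-\varepsilon k}\qquad(k\ge0).\tag{4}$$

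*With probability one, the sampler stops and its output is valid.*

**Exact equilibrium.** Suppose now that corruption never links two different solutions:

$$q(z\mid x)=0\qquad\text{whenever }x,z\in\mathcal S\text{ and }x\ne z.\tag{5}$$

A valid input is then its own only source, so copying it is optimal. Solutions are reachable because a model with finite loss gives positive probability to every source.

**Theorem 3 (Absorption and complete recognition).** *In the setting of Theorem 1, assume (5). Then $p^\star(z\mid z)=1$ exactly when $z\in\mathcal S$, and $\mathcal A=\mathcal S$. Under categorical sampling, the hitting time of $\mathcal S$ is almost surely finite and has an exponentially decaying tail. The chain is constant from that time on, even if it is not stopped.*

### 3.3 What does the argument save?

**Comparison of the proofs.** Both proofs pass through $\sum_i a_i\ge1$. Table 1 shows how each gets there. Since the original is brief, the saving is in the objects and facts required more than in length.

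Table 1: Ingredients in the two proofs of Theorem 1.

| | Anonymous (2026), Appendix B.1 | This paper, Appendix A.1 |
|---|---|---|
| Auxiliary objects | Posterior, its marginals, entropy, KL divergence | One rescaled prediction |
| Use of optimality | Solve for the optimum by Gibbs' inequality and its equality case | Larger target probabilities mean smaller loss |
| Reason for $\sum_i a_i\ge1$ | Expected Hamming distance under the posterior | Linear term of $\prod_i(1+ha_i)$ |
| Last step | AM–GM | AM–GM |

**Other losses.** The rescaling does not derive the posterior formula in disguise, because it still works when that formula is false.

**Proposition 1 (Recognition under any decreasing loss).** *Assume (1), and let $\varphi:[0,1]\to\mathbb R\cup\{+\infty\}$ be strictly decreasing. Every factorized denoiser minimizing $\sum_{w(x,z)>0}w(x,z)\,\varphi(p(x\mid z))$ satisfies (3).*

For example, take $\varphi(r)=1-r$ and an input with exactly two sources, of unequal weight. The optimal prediction is the point mass at the heavier source, which differs from the product of the posterior marginals.

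**Why AM–GM remains.** The instance of AM–GM used in the last step is itself a special case of Theorem 1. Let $\mathcal S$ consist of the $L$ unit vectors in $\{0,1\}^L$, with positive probabilities $b_1,\dots,b_L$, and let $q(z\mid x)=2^{-L}$. At the invalid input $0\cdots0$, the loss is proportional to

$$-\sum_i\big[b_i\log a_i+(1-b_i)\log(1-a_i)\big],$$

which is minimized at $a_i=b_i$. Theorem 1 therefore asserts that $\prod_i(1-b_i)\le(1-1/L)^L$ whenever $\sum_i b_i=1$, so any proof of the theorem proves this inequality. Taking $b_i=1/L$ shows that the constant is attained.

## 4 CONCLUSION

An optimal denoiser edits an invalid input at least once on average, because otherwise editing more would help every target. This observation and AM–GM prove validity recognition with the sharp constant. Convergence and absorption follow, and none of the three results requires a formula for the optimum.

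## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been formally verified.

## A PROOFS

Section A.1 is the entire proof of the main theorem. Sections A.2–A.4 treat convergence, absorption, and other losses.

### A.1 Validity recognition

**Theorem 1 (restated).** *Under coverage, every $z\notin\mathcal S$ has $p^\star(z\mid z)\le(1-1/L)^L<e^{-1}$.*

*Proof of Theorem 1.* Fix $z\notin\mathcal S$, and write $p=p^\star(\cdot\mid z)$ and $a_i=1-p_i(z_i)$. Let $h>0$. At each position $i$, multiply the probability of every token other than $z_i$ by $1+h$, then divide all token probabilities by their new total $1+ha_i$. Call the resulting product distribution $p'$. Every source $x$ of $z$ is valid, so it differs from $z$ somewhere, and

$$p'(x)\ge\kappa\,p(x),\qquad\text{where }\kappa=\frac{1+h}{\prod_i(1+ha_i)}.\tag{6}$$

By coverage, $z$ has a source. If $\kappa>1$, predicting $p'$ at $z$ would therefore strictly lower the finite loss $\mathcal L(p^\star)$. Hence

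$$1+h\le\prod_i(1+ha_i)=1+h\sum_i a_i+O(h^2).$$

Subtracting $1$, dividing by $h$, and letting $h\downarrow0$ gives $\sum_i a_i\ge1$. By AM–GM and $1-1/L<e^{-1/L}$,

$$p(z)=\prod_i(1-a_i)\le\Big(1-\frac1L\sum_i a_i\Big)^L\le\Big(1-\frac1L\Big)^L<e^{-1}.\qquad\square$$

The proof never divides by a probability. It thus covers token probabilities zero and one, as well as $L=1$, without separate cases.

### A.2 Convergence with stopping

**Theorem 2 (restated).** *If each step before stopping enters $\mathcal A$ with conditional probability at least $\varepsilon>0$, then (4) holds and the sampler almost surely returns a valid solution.*

*Proof of Theorem 2.* We use the usual geometric tail estimate, as does Anonymous (2026). The event $\{T_{\mathcal A}>k\}$ is determined by $Z_0,\dots,Z_k$, so the hypothesis gives

$$\Pr(T_{\mathcal A}>k+1)\le(1-\varepsilon)\Pr(T_{\mathcal A}>k).$$

Induction yields (4), and hence $T_{\mathcal A}<\infty$ almost surely. The output lies in $\mathcal A$, which is contained in $\mathcal S$ by Theorem 1. $\square$

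### A.3 Absorption

**Theorem 3 (restated).** *Under (1) and (5), the absorbing states and the accepted states are both exactly $\mathcal S$. Categorical sampling is absorbed almost surely, with an exponentially decaying tail.*

*Proof of Theorem 3.* Let $z\in\mathcal S$. By (1) and (5), its set of sources is $\{z\}$. Its contribution to (2) is $-\bar q(z)\log p(z\mid z)$, which is minimized only when $p(z\mid z)=1$. Together with Theorem 1, this shows that the absorbing states and the accepted states are both $\mathcal S$.

Every input $z\in\mathcal X$ has a source $x\in\mathcal S$, and $p^\star(x\mid z)>0$ because the loss is finite. Since $\mathcal X$ is finite, $\varepsilon=\min_z p^\star(\mathcal S\mid z)$ is positive. Theorem 2 applies to categorical sampling with this $\varepsilon$. $\square$

### A.4 Decreasing losses

**Proposition 1 (restated).** *Theorem 1 remains true when $-\log$ in (2) is replaced by any strictly decreasing $\varphi:[0,1]\to\mathbb R\cup\{+\infty\}$.*

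*Proof of Proposition 1.* Such a $\varphi$ is finite on $(0,1]$. The uniform denoiser therefore has finite loss, and so does any minimizer. Let $p$ be a minimizer's prediction at $z\notin\mathcal S$. Some source of $z$ has $p(x)>0$, since otherwise the uniform prediction at $z$ would do strictly better. If $\kappa>1$ in (6), then $p'$ raises the probability of this source and lowers the probability of no source, contradicting minimality. Thus $\kappa\le1$ for every $h>0$, and the rest of Section A.1 applies unchanged. $\square$

## B RELATED WORK

**Validity recognition and stopping.** Anonymous (2026) introduced the stay-probability test and proved Theorems 1–3. The intermediate inequality $\sum_i a_i\ge1$ and the concluding use of AM–GM come from that paper. Its results on unstopped sampling, uniform corruption, and permutations are separate, and we do not reprove them. Wu et al. (2025) give a related guarantee for parallel decoding, in which sufficiently confident token marginals determine the joint mode. Both arguments treat token predictions as the marginals of a joint distribution. We work directly from optimality.

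**Dominated forecasts.** De Finetti (1974) showed, for the quadratic score, that a forecast inconsistent with every probability distribution is beaten on all outcomes by another forecast. Predd et al. (2009) prove this for continuous strictly proper scores, including the logarithmic score. Their theorem is the closest precedent for our argument. On $\mathcal X\setminus\{z\}$, one of the events $\{x_i\ne z_i\}$ must occur, so forecasts for them with $\sum_i a_i<1$ are inconsistent. Predd et al. construct the better forecast by Bregman projection, with an induction over boundary faces for unbounded scores. For this single constraint, (6) supplies one explicitly, and we do not invoke their theorem.

**Exponential tilting.** The rescaled prediction is proportional to $p(x)(1+h)^{d(x,z)}$, where $d$ is Hamming distance. Such tilts are classical and arise as information projections under linear constraints (Csiszár, 1975). We need only the fact that this tilt keeps a product distribution factorized.

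**Alternatives to cross-entropy.** Gushchin et al. (2026) study sequence-level losses for factorized denoisers, whose optima can differ from the posterior marginals. Proposition 1 bounds the stay probability under any strictly decreasing loss of the sequence probability, without describing its optima.
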